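# How Many Extra Components Switch Off the Fusion Penalty in Tensor Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fused tensor clustering fits a CP decomposition while penalizing differences between the rows of its normalized factor matrices. We ask how many extra components are needed to drive this penalty to zero without changing the fitted tensor. For a rank $r$ tensor with $s$ generic clusters along the penalized mode and independent factors along the other two, the answer is $r^{1-1/(s-1)}$ up to absolute constants. It is exactly one for two clusters and exactly $r$ when $s>r$. When all three modes are penalized and their factors are independent of the constant vector, it is exactly $r+2$. The main lower bound follows from a dimension-free stability theorem for non-minimal CP decompositions, which is sharp up to a constant.

## 1 Introduction

One way to cluster the slices of a tensor is to fit a CP decomposition and group the rows of a factor matrix. The Fused-Orth-ALS paper [1], following Sun and Li [18], promotes such groups by penalizing row differences of factor matrices with unit columns. A large tuning parameter is meant to merge the rows, and with them the clusters. However, the loss depends on the fitted tensor, while the penalty depends on the decomposition chosen to represent it. The rank is estimated in practice, and once it is overestimated there are many decompositions to choose from.

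We therefore ask: **how many extra components allow the same tensor to be written with arbitrarily small penalty?** The answer has three parts. First, with one penalized mode, it is governed by the number of clusters. Two clusters require one extra component, three require order $\sqrt r$, and four require order $r^{2/3}$. Second, with three penalized modes, two extra components have essentially no effect, and each further one removes the penalty of one true component. Third, slightly beyond these thresholds the estimation error is at least proportional to the spectral norm of the noise, whatever the tuning parameter and fusion weights. The lower bounds are sharp for exact representations. For approximate representations we obtain partial results.

**Related work.** The guarantees in [1] assume that the rank is known. Convex co-clustering [6] penalizes the fitted tensor itself, so our question does not arise there. Diverging, nearly proportional CP components are well known [7, 17], usually in approximations to tensors of higher rank. Here they represent an ordinary identifiable tensor exactly, and the penalty rewards them.

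The closest lower bounds we know are Kruskal's theorem [11] and the splitting theorem of Lovitz and Petrov [14], who also treat non-minimal decompositions. When two decompositions do not split into smaller identities, the splitting theorem requires $s-1$ extra components for $s\le r$. This bound does not grow with $r$. Ours grows polynomially for every $s\ge3$ and has the optimal order. Limits of decompositions whose terms approach a single point form the greater areole of Landsberg and Michałek [12]. Bernardi and Ranestad [4] bound the cactus rank of cubics using schemes supported at a point, and decomposition loci [3] describe the terms available to minimal decompositions.

Several tools are borrowed. Our constructions use the link between cubature and commuting extensions [8], and rational curves as in Derksen [9]. The lower bounds use diagonal scaling as in Barthe and Forster [2, 10], the passage from unitary averaging to dimension expansion of Lubotzky and Zelmanov [15], Petridis's argument in its linear form [16, 13], and Hessian signatures as in Yabe [19].

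**Notations.** We write $\circ$ for the outer product, $\mathbf 1$ for the all-ones vector, and $[r]=\{1,\dots,r\}$. The trilinear form of a tensor is $\mathcal T(x,y,z)$, and its spectral and Frobenius norms are $\|\mathcal T\|$ and $\|\mathcal T\|_F$. For nonzero real vectors, $\operatorname{dist}(u,v)$ is the sine of the angle between the lines they span. A form of degree $j$ is a homogeneous polynomial. *Generic* means outside a proper algebraic subset.

## 2 The penalty induced on the fitted tensor

Given $\mathcal Y\in\mathbb R^{d_1\times d_2\times d_3}$ and $\lambda>0$, the objective of [1] is

$$\Big\|\mathcal Y-\sum_{i\in[K]}w_i\mathbf A_{:i}\circ\mathbf B_{:i}\circ\mathbf C_{:i}\Big\|_F^2+\lambda\Big[\|{}^1\boldsymbol\Delta\mathbf A\|_1+\|{}^2\boldsymbol\Delta\mathbf B\|_1+\|{}^3\boldsymbol\Delta\mathbf C\|_1\Big].\tag{1}$$

All columns have unit norm, and $\|{}^3\boldsymbol\Delta\mathbf C\|_1=\sum_{i<i'}\gamma^3_{i,i'}\|\mathbf C_{i:}-\mathbf C_{i':}\|_1$ with nonnegative fusion weights. The other two penalties are analogous. In the *multi-mode* problem all three modes are penalized. In the *single-mode* problem the fusion weights of the first two modes are zero.

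Let $\Omega_K(\mathcal T)$ be the infimum of the bracket in (1) over all $K$-term decompositions of $\mathcal T$. Then the infimum of (1) equals

$$\inf_{\mathcal T}\ \|\mathcal Y-\mathcal T\|_F^2+\lambda\,\Omega_K(\mathcal T).$$

Thus $\Omega_K$ is the regularizer that acts on the fit. It is nonincreasing in $K$, since we may append terms with zero weight and constant factors.

We study tensors with $s\ge2$ clusters along the third mode:

$$\mathcal T=\sum_{l\in[r]}a_l\circ b_l\circ c_l,\qquad c_l=\mathbf Z\mu_l,\quad \mu_l\in\mathbb R^s.\tag{2}$$

Here $\mathbf Z\in\{0,1\}^{d_3\times s}$ is the membership matrix of a partition into nonempty clusters, so $\mathbf Z\mathbf 1=\mathbf 1$. Component weights are absorbed into the vectors. The quantity of interest is the *critical surplus*

$$k^*(\mathcal T)=\min\{k\ge0:\ \Omega_{r+k}(\mathcal T)=0\}.$$

## 3 Construction: decompositions with nearly constant factors

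### 3.1 Algorithm for one penalized mode

The identity

$$a\circ b\circ c=\epsilon^{-1}\big[a\circ b\circ(\mathbf 1+\epsilon c)-a\circ b\circ\mathbf 1\big]\tag{3}$$

gives $k^*\le r$ in the single-mode problem. With few clusters, the components can share their extra terms. Let $h_j=\binom{j+s-1}{s-1}$ be the dimension of the space of forms of degree $j$ on $\mathbb R^s$.

> **Algorithm 1: Rewriting near the constant vector**
>
> **Input:** a decomposition (2) with generic $\mu_1,\dots,\mu_r$, and $\epsilon>0$.
>
> 1. Take the least $j$ with $h_j\ge r$. Find forms $f_1,\dots,f_r$ of degree $j$ with $f_l(\mu_m)=\delta_{lm}$.
> 2. Let $\mathcal F$ be the span of the products of the $f_l$ with linear forms, and set $K=\dim\mathcal F$.
> 3. Choose $p_1,\dots,p_K\in\mathbb R^s$ within $\epsilon$ of $\mathbf 1$ whose evaluation functionals form a basis of $\mathcal F^*$.
> 4. Find $\beta_{mi}$ such that $f(\mu_m)=\sum_i\beta_{mi}f(p_i)$ for all $f\in\mathcal F$.
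>
> **Output:** $\displaystyle\sum_{i\in[K]}\Big(\sum_lf_l(p_i)a_l\Big)\circ\Big(\sum_m\beta_{mi}b_m\Big)\circ\mathbf Zp_i$.

No nonzero polynomial vanishes on an open set, so evaluations at points of any open set span the dual of any space of forms. This justifies step 3, and also step 1 for generic points. Applying step 4 to $f_l$ times each coordinate gives

$$\sum_if_l(p_i)\beta_{mi}\,p_i=\delta_{lm}\mu_m.$$

The output therefore equals $\mathcal T$. It has $K\le h_{j+1}$ terms, and its single-mode penalty tends to zero with $\epsilon$.

### 3.2 Three penalized modes

Any $m$ rank-one terms can be replaced by $2m+2$ terms that are nearly constant in every mode. Set $\varphi(t)=\prod_{l=1}^m(t-l)$ and $\chi(t)=\prod_{i=m+1}^{3m+2}(t-i)$, and define

$$a(t)=\mathbf 1+\epsilon\sum_{l\in[m]}\frac{a_l}{t-l},\qquad b(t)=\mathbf 1+\epsilon\sum_{l\in[m]}\frac{b_l}{t-l},\qquad c(t)=\mathbf 1+\epsilon\sum_{l\in[m]}\frac{\chi(l)}{\varphi'(l)^2}\frac{c_l}{t-l}.$$

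The rational function $\varphi(t)^2\chi(t)^{-1}a(t)\circ b(t)\circ c(t)$ has only simple poles. Its residue at $l\in[m]$ is $\epsilon^3a_l\circ b_l\circ c_l$. It is $O(t^{-2})$ at infinity, so its residues sum to zero:

$$\sum_{l\in[m]}a_l\circ b_l\circ c_l=-\epsilon^{-3}\sum_{t=m+1}^{3m+2}\frac{\varphi(t)^2}{\chi'(t)}\,a(t)\circ b(t)\circ c(t).\tag{4}$$

Every factor on the right tends to $\mathbf 1$ as $\epsilon\to0$.

## 4 Thresholds and consequences for clustering

The lower bounds use the following assumptions.

**A1:** Each of the families $(a_l)$ and $(b_l)$ is linearly independent, and every $c_l$ is nonzero.

**A2:** In each penalized mode, the pairs with positive fusion weight form a connected graph.

**A3:** In each mode, the $r$ factors together with $\mathbf 1$ are linearly independent.

A1 requires no incoherence. A2 holds for the default weights of [1], and it implies that unit columns with penalty tending to zero approach $\pm\mathbf 1/\|\mathbf 1\|_2$. A3 is used only in the multi-mode problem. It holds generically when every mode has more than $r$ clusters.

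**Theorem 1** *In the single-mode problem, assume A1 and A2. For all $r\ge1$, $s\ge2$ and generic $\mu_1,\dots,\mu_r$,*

$$\frac1{128}\,r^{1-\frac1{s-1}}\ \le\ k^*(\mathcal T)\ \le\ 17\,r^{1-\frac1{s-1}}.$$

*Moreover, $k^*=1$ if $s=2$, and $k^*=r$ if $s>r$. For $s=3$ we have $0.49\sqrt r\le k^*\le2\sqrt{2r}+2$.*

The bounds do not involve the dimensions, cluster sizes, signal strength or fusion weights. For a fixed number of clusters, overestimating the rank by a vanishing fraction removes the penalty. The lower bounds come from the next result, which applies to arbitrary decompositions.

**Theorem 2** *Let $\mathcal T=\sum_{l\in[r]}a_l\circ b_l\circ c_l$ satisfy A1, and suppose also that $\mathcal T=\sum_{i\in[K]}\hat a_i\circ\hat b_i\circ\hat c_i$ with every $\hat c_i\ne0$.*

*(a) Let $0<\delta\le1$. Call $c_l$ isolated if it has distance at least $\delta$ from every $c_m$ with $m\neq l$ and from every $\hat c_i$. At most $64(K-r)/\delta$ of the $c_l$ are isolated.*

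*(b) If a form of degree $j\ge1$ vanishes at every $c_l$ and at no $\hat c_i$, then $K\ge2^{1/j}r$.*

For $K=r$ and pairwise non-collinear $c_l$, part (a) recovers the classical uniqueness of the third-mode factors. For $K>r$ it describes how uniqueness deteriorates: if the true factors are $\delta$-separated, each extra term can hide at most $64/\delta$ of them at resolution $\delta$. This rate is optimal. Applied to the separated configurations in Section B, Algorithm 1 hides all $r$ factors with $O(r\delta)$ extra terms.

For the multi-mode problem, let $S_\nu$ be the span of the true factors in mode $\nu$. Let $\pi_-$ be the least penalty of a unit vector in any $S_\nu$, and $\pi_+$ the greatest penalty of a normalized true factor. Under A2 and A3, $\pi_->0$.

**Theorem 3** *In the multi-mode problem, assume A2 and A3. For $K\ge r$, set $m_K=\min\{r,\max(2r+2-K,0)\}$. Then*

$$3\pi_-m_K\ \le\ \Omega_K(\mathcal T)\ \le\ 3\pi_+m_K.$$

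*In particular, $k^*(\mathcal T)=r+2$.*

A minimizing sequence for (1) may also change the fitted tensor slightly. Even then, a surplus proportional to $r$ is necessary.

**Theorem 4** *In the multi-mode problem, assume A2 and A3, and take $\mathcal Y=\mathcal T$.*

*(a) The infimum of (1) is positive if $K<4r/3$ and zero if $K\ge2r+2$.*

*(b) If $a_l=b_l$ for all $l$ and (1) is restricted to $\mathbf A=\mathbf B$, the infimum is zero exactly when $K\ge2r+2$.*

Part (b) covers models with symmetric slices, such as connectivity matrices. The constructions also have consequences for noisy data, and these need none of A1–A3. Put $K_0=r+\min\{r,\lfloor17r^{1-1/(s-1)}\rfloor\}$ in the single-mode problem and $K_0=2r+2$ in the multi-mode problem.

**Corollary 1** *Take any $\lambda$ and any fusion weights, possibly depending on the data.*

*(a) If $K\ge K_0$, the infimum of (1) is at most $\|\mathcal Y-\mathcal T\|_F^2$ for every $\mathcal T$ of the form (2), over every partition into $s$ clusters.*

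*(b) Let $\mathcal Y=\mathcal Y^*+\mathcal E$, where $\mathcal Y^*$ has the form (2) and $\psi=\|\mathcal E\|>0$. If $K\ge K_0+2$, every fit $\hat{\mathcal Y}$ whose objective is within $\psi^2/2$ of the infimum satisfies*

$$\|\hat{\mathcal Y}-\mathcal Y^*\|_F\ge\frac{\psi}{4(K+r)}.$$

For independent $N(0,\sigma^2)$ noise, $\psi$ is at least the norm of one mode-3 fiber, which is about $\sigma\sqrt{d_3}$. Averaging slices within the true clusters has error about $\sigma\sqrt{sd_1d_2}$, which does not grow with $d_3$. An overestimated rank forfeits this gain even if the fusion weights are built from the true partition.

## 5 Worked examples

**Two clusters.** Let the two cluster means be $a_1\circ b_1$ and $a_2\circ b_2$. With $(t_1,t_2,t_3)=(1-\epsilon,1,1+\epsilon)$ and $(\omega_1,\omega_2,\omega_3)=(1,-2,1)/(2\epsilon^2)$, Algorithm 1 gives

$$\mathcal T=\sum_{i=1}^3\omega_i\,(a_1+t_ia_2)\circ\Big(\frac{1-\epsilon^2}{t_i}b_1+b_2\Big)\circ\mathbf Z\begin{pmatrix}1\\t_i\end{pmatrix}.$$

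To check this, note that $\sum_i\omega_it_i^m$ equals $(1-\epsilon^2)^{-1},0,0,1$ for $m=-1,0,1,2$. As $\epsilon\to0$, the rows of the third factor matrix merge while the two fitted cluster means stay fixed. Under A1 and A2, the single-mode objective with $\mathcal Y=\mathcal T$ and $K=3$ has infimum zero and no minimizer, for every $\lambda>0$.

**Four clusters.** The simulation in Section 5.1.1 of [1] has $r=2$, with independent factors orthogonal to $\mathbf 1$ in every mode. Under A2, its single-mode penalty first vanishes at $K=4$, by (3) and Theorem 2(b). Its multi-mode penalty first vanishes at $K=6$, by Theorem 3.

## 6 Conclusions

A fusion penalty on normalized factors charges for a clustered tensor only while the number of extra components stays below a threshold, and we have determined that threshold. The results concern the objective (1). They do not say that the iterates of Fused-Orth-ALS reach these decompositions, since its orthogonalization step works against nearly collinear columns.

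The threshold for approximate representations remains open. In the general multi-mode problem we place it between $4r/3$ and $2r+2$ components, and closing this gap appears related to the border subrank of local algebras [5]. In the single-mode problem, we have not shown that the lower bound of Theorem 1 survives approximation.

# Supplementary material

## A Proof of Theorem 2

Apply left inverses of $[a_1,\dots,a_r]$ and $[b_1,\dots,b_r]$ to the first two modes, and contract the third with $x\in\mathbb C^{d_3}$. The two decompositions give $K\times r$ matrices $F,G$ such that

$$G^\top\operatorname{diag}(x^\top\hat c_i)\,F=\operatorname{diag}(x^\top c_l)\qquad\text{for all }x.\tag{5}$$

The right side is invertible for generic $x$, so $F$ is injective and $K\ge r$. Set $N=r+K$, list $c_1,\dots,c_r,\hat c_1,\dots,\hat c_K$ as $q_1,\dots,q_N$, and write $D_x=\operatorname{diag}(x^\top q_i)_{i\in[N]}$.

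The first lemma turns (5) into a subspace that is nearly invariant under these diagonal matrices.

**Lemma 1** *Suppose (5) holds with all $c_l\neq0$, allowing $F$, $G$ and the $\hat c_i$ to be complex. There are subspaces $V,V^+\subset\mathbb C^N$ of dimensions $r$ and $K$ such that $D_xV\subset V^+$ for all $x$, and the orthogonal projection $P$ onto $V$ has $P_{ll}=1/2$ for all $l\in[r]$.*

*Proof.* For $S=\operatorname{diag}(e^{\tau_l/2})$ with $\tau\in\mathbb R^r$, put

$$V=\{(Sv,Fv):v\in\mathbb C^r\},\qquad V^+=\{(SG^\top u,u):u\in\mathbb C^K\}.$$

The inclusion follows from (5). To choose $S$, consider

$$\Phi(\tau)=\log\det(S^2+F^*F)-\tfrac12\sum_l\tau_l.$$

If $\eta>0$ is the least eigenvalue of $F^*F$, then $\Phi(\tau)\ge\sum_l\log(e^{\tau_l/2}+\eta e^{-\tau_l/2})$. Hence $\Phi$ attains its minimum. At a minimizer,

$$0=\partial_l\Phi=e^{\tau_l}\big[(S^2+F^*F)^{-1}\big]_{ll}-\tfrac12=P_{ll}-\tfrac12.\qquad\square$$

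The second lemma shows that such a projection has little mass on pairs of distant points.

**Lemma 2** *Let $q_1,\dots,q_N$ be nonzero real vectors. Suppose $D_xV\subset V^+$ for all complex $x$, where $\dim V=r$ and $\dim V^+=r+k$. For $0<\delta\le1$, the orthogonal projection $P$ onto $V$ satisfies*

$$\sum_{(i,m):\ \operatorname{dist}(q_i,q_m)\ge\delta}|P_{im}|^2\le\frac{16k}{\delta}.$$

*Proof.* Let $g$ be a standard complex Gaussian vector and $\theta_i=\arg(g^\top q_i)$. Almost surely $D_g$ is invertible. Since the $q_i$ are real, $U=D_{\bar g}^{-1}D_g$ is the diagonal unitary with entries $e^{2\mathrm i\theta_i}$.

Both $V$ and $UV$ lie in $D_{\bar g}^{-1}V^+$, so $\dim(V\cap UV)\ge r-k$. Consequently, intersecting $V$ successively with $UV,\dots,U^jV$ loses at most $k$ dimensions at each step. The trace of a product of two orthogonal projections is at least the dimension of their common range. Thus $\operatorname{tr}(PU^jPU^{-j})\ge r-jk$. Since $\sum_{i,m}|P_{im}|^2=r$, this says

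$$\sum_{i,m}|P_{im}|^2\big(1-\cos2j(\theta_i-\theta_m)\big)\le jk.$$

Average over $j\in[J]$ with $J=\lceil6/\delta\rceil$, and let $W_{im}\ge0$ be the average of the expression in parentheses. Then

$$\sum_{i,m}|P_{im}|^2W_{im}\le\frac{k(J+1)}2\le\frac{4k}\delta.\tag{6}$$

It remains to show $\mathbb EW_{im}\ge1/4$ when the angle $\vartheta$ between $q_i$ and $q_m$ has $\sin\vartheta\ge\delta$. After normalizing these two vectors, write $g^\top q_i=\xi$ and $g^\top q_m=\xi\cos\vartheta+\xi'\sin\vartheta$, with $\xi,\xi'$ independent standard complex Gaussians. By Cauchy–Schwarz,

$$|\sin(\theta_i-\theta_m)|=\frac{|\operatorname{Im}(\bar\xi\xi')|\sin\vartheta}{|\xi|\,|\xi\cos\vartheta+\xi'\sin\vartheta|}\ge\delta\,|\operatorname{Im}\zeta|,\qquad \zeta=\frac{\bar\xi\xi'}{|\xi|\sqrt{|\xi|^2+|\xi'|^2}}.$$

The law of $\zeta$ is rotation invariant and $|\zeta|^2$ is uniform on $[0,1]$, so $\zeta$ is uniform on the unit disk. Hence $\mathbb P(|\operatorname{Im}\zeta|<1/3)\le4/(3\pi)<1/2$.

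On the complementary event, the geometric sum bound $|\sum_{j\le J}\cos2j\theta|\le1/|\sin\theta|$ gives $W_{im}\ge1-3/(J\delta)\ge1/2$. Thus $\mathbb EW_{im}\ge1/4$, and taking expectations in (6) finishes the proof. $\square$

**Part (a).** Take $P$ from Lemma 1. For each $l\in[r]$,

$$\sum_{m\ne l}|P_{lm}|^2=P_{ll}-P_{ll}^2=\tfrac14.$$

If $c_l$ is isolated, this entire sum is counted in Lemma 2. There are therefore at most $64(K-r)/\delta$ isolated factors.

**Part (b).** Let $H=\{D_x\}$, and let products of subspaces denote spans of products. Take $V$ from the proof of Lemma 1. Choose a nonzero subspace $X\subset V$ minimizing $\alpha=\dim(HX)/\dim X$, so that $\alpha\le K/r$. We claim that

$$\dim(HLX)\le\alpha\dim(LX)\tag{7}$$

for every space $L$ spanned by invertible diagonal matrices.

The claim is trivial for $L=0$. Suppose it holds for $L$, and let $L'=L+\mathbb CU$ with $U$ invertible and diagonal. Put $Y=\{v\in X:Uv\in LX\}$. Then $\dim(L'X)=\dim(LX)+\dim X-\dim Y$. Also $UHY\subset HLX\cap UHX$, and $\dim(HY)\ge\alpha\dim Y$ by minimality. Therefore

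$$\dim(HL'X)\le\dim(HLX)+\dim(HX)-\dim(HY)\le\alpha\dim(L'X).$$

This proves (7). Since all $q_i$ are nonzero, every power of $H$ is spanned by invertible matrices. Iterating gives $\dim(H^jX)\le\alpha^j\dim X$.

Let $f$ be the given form and $D_x$ an invertible element of $H$. Both $D_x^jX$ and $\operatorname{diag}(f(q_i))X$ lie in $H^jX$. The second space lies in $0\oplus\mathbb C^K$ and has dimension $\dim X$, because $F$ is injective and every $f(\hat c_i)\neq0$. The first has the same dimension and meets $0\oplus\mathbb C^K$ trivially. Hence $2\le\alpha^j\le(K/r)^j$. $\square$

## B Proof of Theorem 1

Write $n=s-1$.

**Upper bound.** Let $j$ be the degree in Algorithm 1. If $j<n$, then $r\le\binom{2n}n\le4^n$, and (3) gives $k^*\le r\le4r^{1-1/n}$. If $j\ge n$, then

$$h_{j+1}\le(1+n/j)^2h_{j-1}\le(1+3n/j)\,r,\qquad r\le h_j\le(2ej/n)^n.$$

Thus $k^*\le3rn/j\le6e\,r^{1-1/n}<17r^{1-1/n}$.

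**Reduction to cluster coordinates.** Suppose $\Omega_K(\mathcal T)=0$, and keep one slice from each cluster. After rescaling the terms, A2 gives decompositions of $\sum_la_l\circ b_l\circ\mu_l$ whose third factors $p_1,\dots,p_K$ all tend to $\mathbf 1\in\mathbb R^s$. Each yields a solution of (5), with $(\mu_l,p_i)$ in place of $(c_l,\hat c_i)$.

**Lower bound.** Fix $K=r+k$ with $0\le k<r^{1-1/n}/128$, and choose $\delta$ with

$$64k/r<\delta<r^{-1/n}/2.$$

We prove the bound for a separated configuration and transfer it to generic ones. Let $\mathcal X$ be the set of $(\mu,p)\in(\mathbb C^s)^r\times(\mathbb C^s)^K$ for which (5) has a complex solution. By Chevalley's theorem it is constructible, so its Zariski and Euclidean closures agree. The same holds for its fibers $\mathcal X_\mu$. The set

$$\mathcal B=\{\mu:(\mu,\mathbf 1,\dots,\mathbf 1)\in\overline{\mathcal X}\}$$

is algebraic, and it contains every configuration with $\Omega_K=0$. It suffices to find one point outside $\mathcal B$.

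There is a nonempty Zariski open set $\mathcal O$ such that $\mathcal X_\mu$ is dense in $(\overline{\mathcal X})_\mu$ for all $\mu\in\mathcal O$. Indeed, $\mathcal X$ contains a dense open subset of each irreducible component of $\overline{\mathcal X}$. By the fiber dimension theorem, a generic fiber of that component is empty or pure-dimensional, and its intersection with the omitted part has smaller dimension.

Choose $\eta$ with $2\delta<\eta<r^{-1/n}$. A maximal $\eta$-separated subset of the unit ball of $\mathbb R^n$ containing $0$ has at least $\eta^{-n}>r$ points, by volume comparison. For any two of them,

$$\operatorname{dist}\big((1,y),(1,y')\big)\ge\|y-y'\|_2/2>\delta.$$

Rotate $\mathbb R^s$ so that $(1,0)$ points along $\mathbf 1$. This gives real $\mu_1,\dots,\mu_r$ at distance greater than $\delta$ from one another and from $\mathbf 1$. A small real perturbation preserves these inequalities and places $\mu$ in $\mathcal O$.

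Suppose this $\mu$ belongs to $\mathcal B$. Then (5) has complex solutions for this fixed $\mu$ along a sequence with all $p_i\to\mathbf 1$. Apply Lemma 1 to each solution, and pass to a subsequence on which $V$ and $V^+$ converge in their Grassmannians. The conditions $D_xV\subset V^+$ and $P_{ll}=1/2$ persist in the limit, where the points are the real vectors $\mu_1,\dots,\mu_r,\mathbf 1,\dots,\mathbf 1$. Lemma 2 now gives $r/4\le16k/\delta$, contradicting the choice of $\delta$. Hence $\mathcal B$ is proper.

**Special cases.** Let $j'$ be least with $h_{j'}>r$. For generic $\mu$, evaluations at $\mathbf 1,\mu_1,\dots,\mu_r$ are independent on forms of degree $j'$. Some such form therefore vanishes at all $\mu_l$ and is nonzero near $\mathbf 1$. Theorem 2(b) gives

$$k^*\ge(2^{1/j'}-1)\,r\ge r\log2/j'.$$

- If $s>r$, then $j'=1$. Together with (3), this gives $k^*=r$.
- If $s=2$, Algorithm 1 has $j=r-1$ and $h_{j+1}=r+1$. Thus $k^*=1$.
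- If $s=3$, both $j$ and $j'$ are at most $\sqrt{2r}$. Thus $0.49\sqrt r\le k^*\le h_{j+1}-r\le2j+2\le2\sqrt{2r}+2$. $\square$

## C Proof of Theorem 3

For the upper bound, use the original decomposition if $m_K=r$. Otherwise keep $m_K$ terms and apply (4) to the rest. This uses $2r+2-m_K\le K$ terms, and the penalty tends to at most $3\pi_+m_K$.

For the lower bound, take any decomposition and discard terms with zero weight. This can only increase $m_K$, so we may assume there are none. Let $n_\nu$ count the mode-$\nu$ factors lying in $S_\nu$. Set $\kappa_\nu=1$ if $n_\nu<K$, and $\kappa_\nu=0$ otherwise. By A3, the mode-$\nu$ fibers of $\mathcal T$ span $S_\nu$. The mode-$\nu$ factors therefore span a space of dimension at least $r+\kappa_\nu$.

Suppose $\kappa_3=1$. Choose $z\perp S_3$ that is not orthogonal to any of the $K-n_3$ third factors outside $S_3$. Contracting with $z$ gives $\mathbf A'D\mathbf B'^\top=0$, where $D$ is invertible and diagonal and $\mathbf A',\mathbf B'$ contain the corresponding columns. Sylvester's rank inequality gives

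$$(r+\kappa_1-n_3)+(r+\kappa_2-n_3)\le K-n_3,$$

so $n_3\ge2r+\kappa_1+\kappa_2-K$. The same argument applies to the other modes.

According as $\kappa_1+\kappa_2+\kappa_3$ equals $0,1,2$ or $3$, the sum $n_1+n_2+n_3$ is therefore at least

$$3K,\qquad 2r+K,\qquad 2r+(2r+2-K),\qquad 3(2r+2-K).$$

The sum is also nonnegative, so it is at least $3m_K$ in every case. Each counted factor contributes at least $\pi_-$. $\square$

## D Proof of Theorem 4

Sufficiency of $2r+2$ follows from (4), which preserves equality of the first two modes. For the lower bounds, take fits $\hat{\mathcal T}$ whose objective tends to zero. Then $\hat{\mathcal T}\to\mathcal T$, and after sign changes every factor tends to $\mathbf 1/\|\mathbf 1\|_2$. Pass to a subsequence with fixed numbers $K_+$ and $K_-$ of positive and negative weights.

**Part (a).** By A3, choose $x^+,x^-,y,z$, each with inner product one with $\mathbf 1$, such that $\langle x^\pm,a_l\rangle=\pm1$ and $\langle y,b_l\rangle=\langle z,c_l\rangle=1$ for all $l$. For a tensor $\mathcal S$, define the quadratic forms

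$$Q^\pm_{\mathcal S}(u,v,t)=\mathcal S(x^\pm,v,t)+\mathcal S(u,y,t)+\mathcal S(u,v,z).$$

Consider a rank-one tensor $a\circ b\circ c$ with $\beta=\langle x^\pm,a\rangle\langle y,b\rangle\langle z,c\rangle\ne0$. Its form is $\beta(u'v'+u't'+v't')$, where $u'=\langle u,a\rangle/\langle x^\pm,a\rangle$ and $v',t'$ are analogous. This has one positive and two negative eigenvalues when $\beta>0$, and the reverse when $\beta<0$.

For $\mathcal T$, the $3r$ linear forms involved are independent. Thus $Q^+_{\mathcal T}$ has $2r$ negative eigenvalues and $Q^-_{\mathcal T}$ has $2r$ positive ones. The forms of nearby tensors have at least as many.

For each term of $\hat{\mathcal T}$, the sign of $\beta$ eventually equals the sign of its weight, for both $x^+$ and $x^-$. The numbers of positive and negative eigenvalues are subadditive, so

$$2r\le2K_++K_-,\qquad 2r\le K_++2K_-.$$

Adding gives $K\ge4r/3$.

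**Part (b).** Suppose $K_+\le r$, and keep $z$ as above. The space $\operatorname{span}(\mathbf 1,a_1,\dots,a_r)$ has dimension $r+1$. It therefore contains a unit vector $u$ orthogonal to the first factor of every term with positive weight. If there is no such term, take $u\perp\mathbf 1$.

Eventually $\hat{\mathcal T}(u,u,z)\le0$. Any limit point $u_*$ thus satisfies $u_*\perp\mathbf 1$ and $\sum_l\langle u_*,a_l\rangle^2\le0$. This is impossible for a unit vector in that span, so $K_+\ge r+1$. Choosing instead $\langle z,c_l\rangle=-1$ and $\langle z,\mathbf 1\rangle=1$ gives $K_-\ge r+1$. $\square$

## E Proof of Corollary 1

The constructions in Section 3 do not use A1–A3, and generic configurations are dense. Every tensor of the form (2) is therefore a limit of $K_0$-term decompositions with penalty tending to zero. This proves (a).

For (b), add the best rank-one approximation of $\mathcal E$ to $\mathcal Y^*$. By (3), or by (4) with $m=r+1$, this requires two more terms. The infimum of (1) is thus at most $\|\mathcal E\|_F^2-\psi^2$. With $\mathcal R=\hat{\mathcal Y}-\mathcal Y^*$, we obtain $\|\mathcal E-\mathcal R\|_F^2\le\|\mathcal E\|_F^2-\psi^2/2$, and hence $\langle\mathcal E,\mathcal R\rangle\ge\psi^2/4$.

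Since $\mathcal R$ has rank at most $K+r$, write $\mathcal R=\sum_{i,m}u_i\circ v_m\circ z_{im}$ with orthonormal families $(u_i)$ and $(v_m)$ of size at most $K+r$. Then

$$\psi^2/4\le\langle\mathcal E,\mathcal R\rangle\le\psi\sum_{i,m}\|z_{im}\|_2\le\psi\,(K+r)\,\|\mathcal R\|_F.\qquad\square$$
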